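# Stabilizing a Queue With Hidden Server Activity: How Many Break Lengths Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, La and Martins studied a discrete-time queue whose non-preemptive server occupies one of $n$ activity states. The state can rise during work and fall during rest, and a threshold on it is throughput optimal. We suppose instead that the state is hidden and that the break after each task is fixed in advance, possibly at random, without regard to service times. We assume that the instantaneous service rate is non-increasing in the activity state, and we compare each schedule with the best schedule of this kind for the same server.

We show that, in the worst case, exactly $\lfloor n/2\rfloor$ distinct positive break lengths are needed to come within a factor that depends only on $n$. An explicit i.i.d. schedule with at most that many lengths is within a factor $25n^2$ for every such server. With fewer lengths the loss is unbounded, however the breaks are arranged. If only the arrival rate and a bound $L$ on the service and recovery time scales are known, a periodic schedule is within a factor $O(\log^2L)$ for every $n$, and a factor of order $\log L/\log\log L$ is unavoidable.

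## I. Introduction

A server that tires with use can often complete more tasks if it is made to rest. Lin, La and Martins [1] modeled this effect by an *activity state*. They proved that one rule stabilizes every arrival rate below capacity: start a task only when the activity state is under a suitable threshold.

That rule requires a reading of the activity state. This article asks what should replace it when there is no reading and rest must be planned ahead. The system has three components.

- The **queue** is unbounded and receives tasks according to a Bernoulli process.
- The **server** is that of [1]. It finishes every task that it starts, at a speed set by its activity state.
- The **scheduler** grants a break after each task. The break lengths follow a sequence chosen in advance, which we call a *schedule*.

**Convention:** Throughout, the instantaneous service rate is non-increasing in the activity state. This is the case that [1] calls typical. A break may have length zero, but zero is not counted as a break length.

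### A. Main Problems

The *open-loop capacity* $\nu^\circ$ of a server is the supremum of the service rates of all schedules, however intricate. We study two problems.

**P-i)** For servers with $n$ activity states, how many distinct break lengths are needed to secure a fraction of $\nu^\circ$ that does not depend on the transition probabilities?

**P-ii)** Which simple schedules secure a guaranteed fraction of $\nu^\circ$, and how much must they know about the server?

### B. Motivating Example

Consider a human operator whose fatigue cannot be measured. A work rule can prescribe frequent short pauses, rarer long breaks and occasional leave. Since fatigue in this model is a single number, one might expect the same total rest, spread evenly, to do about as well.

To see why it may not, take two adjacent activity states from which recovery is equally slow, and suppose that work quickly pushes the lower one to the upper one. The operator leaves this pair only by taking two recovery steps with almost no work between them. Breaks much shorter than the recovery time are then nearly useless, and much longer ones are wasteful. We call such a pair a *trap*. A server can contain several traps, each with its own time scale.

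### C. Preview of Results

**R-i)** The answer to P-i) is $\lfloor n/2\rfloor$. Theorem III.1 shows that fewer lengths can lose an arbitrarily large factor. Theorem III.2 shows that this many secure $\nu^\circ/(25n^2)$.

**R-ii)** The schedule in Theorem III.2 is i.i.d. and uses only the arrival rate and the recovery probabilities. Theorem III.3 gives a periodic schedule that uses only the arrival rate and a bound $L$ on the service and recovery time scales. It loses a factor $O(\log^2L)$, and some loss of order $\log L/\log\log L$ cannot be avoided.

### D. Related Literature

The closest work is [1] and its sequel on utilization [2]. In both, the scheduler observes the activity state. Savla and Frazzoli [3] had earlier proved threshold optimality for deterministic fatigue dynamics. Asanjarani and Nazarathy [4] studied how stability depends on what is observed about a server. Their hidden state evolves independently of the control, which makes the case without observations elementary.

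Planned breaks have also been studied for deterministic fatigue [5]. In the model of Sáez Martí [6], optimal breaks are identical and equally spaced. In that of Weber [7], there is a unique optimal work-rest cycle for each prescribed minimum rest. Evenly spread sequences are also optimal in open-loop control problems with multimodular costs [8], [9]. By Theorem III.1, even spacing is not optimal up to any constant factor in the model of [1] once $n\ge4$.

Several time scales do appear in multi-level checkpointing [10], where the model itself supplies several kinds of checkpoint. Here there is one rest action. The doubling pattern in Theorem III.3 is inspired by the universal restart sequence of Luby, Sinclair and Zuckerman [11]. Its proof matches two sequences by deleting symbols, as in Winkler's compatibility problem, for which Kesten, de Lima, Sidoravicius and Vares [12] used a similar hierarchical sequence. We know of no earlier answer to P-i).

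**Paper Structure:** Section II gives the model and Section III the results. Section IV uses an auxiliary Markov chain to compare an i.i.d. schedule with an arbitrary one. Section V proves the theorems, and Section VI concludes.

## II. Stochastic Discrete-Time Framework

### A. Server and Schedules

The activity state lies in $\mathbb S=\{1,\dots,n\}$, where $n\ge2$. In each epoch, a task arrives with probability $\lambda\in(0,1)$.

During a work epoch in state $s$, the task is completed with probability $\mu(s)\in(0,1)$. Independently, the state moves to $s+1$ with probability $a_s$. During a rest epoch, it moves to $s-1$ with probability $b_s$. We have $a_n=b_1=0$, and the other $a_s,b_s$ lie in $(0,1)$. In [1] they are written $\rho_{s,s+1}$ and $\rho_{s,s-1}$. By our convention, $\mu$ is non-increasing.

**Definition 1.** A *schedule* is a stationary sequence $\mathbf r=(r_t)_{t\in\mathbb Z}$ of nonnegative integer random variables with finite mean $\bar r$, independent of the arrivals and of the randomness of the server. It is *elementary* if it is i.i.d. with finite support, or periodic with a uniform phase.

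After task $t$, the server rests for $r_t$ epochs. It then starts the next task as soon as one is present.

### B. Evolution of the Activity State From Task to Task

Suppose that tasks are always present. We use the following independent random variables.

**Marks.** For each task $t$ and state $s$, the mark $\xi_{t,s}$ equals $\mathsf{go}$, $\mathsf{last}$ or $\mathsf{stop}$, with probabilities proportional to
$$a_s(1-\mu(s)),\qquad a_s\mu(s),\qquad (1-a_s)\mu(s).$$
It records how work in state $s$ ends: by a rise alone, by a rise together with completion, or by completion alone. A task started in state $s$ has its final epoch in state $v_t(s)$ and leaves the server in state $F_t(s)$, where
$$v_t(s)=\min\{j\ge s:\xi_{t,j}\ne\mathsf{go}\},\qquad F_t(s)=v_t(s)+\mathbf 1\{\xi_{t,v_t(s)}=\mathsf{last}\}.$$

**Clocks.** For $s\ge2$, the clock $\tau_{t,s}$ is geometric on $\{1,2,\dots\}$ with parameter $b_s$, and $\tau_{t,1}=\infty$. A break of length $r$ after task $t$ takes state $s$ to
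$$G^r_t(s)=\min\{j\in\mathbb S:\ j\le s,\ \tau_{t,j+1}+\dots+\tau_{t,s}\le r\}.$$

We use three facts.

**F1.** The maps $v_t$, $F_t$ and $G_t^r$ are non-decreasing, and $F_t(s)\ge s\ge G^r_t(s)$.

**F2.** If $s\ge j$ and $\tau_{t,j}>r$, then $G^r_t(s)\ge j$. Also, $P(\tau_{t,j}\le r)\le b_jr$.

**F3.** A task started in state $s$ has mean duration $E[1/\mu(v_t(s))]$, which is non-decreasing in $s$. Indeed, in each work epoch, the completion indicator divided by the current value of $\mu$ has conditional mean one.

Let $S_t$ be the state at the start of task $t$, so that
$$S_{t+1}=G_t^{r_t}(F_t(S_t)).\tag{1}$$
A task whose marks at $1,\dots,n-1$ are all $\mathsf{go}$ ends in state $n$ wherever it starts. Hence (1) has a unique solution on $\mathbb Z$, and this solution is stationary. Write $V_t^{\mathbf r}=v_t(S_t)$.

**Definition 2.** The mean service time, the service rate and the open-loop capacity are
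$$\bar m(\mathbf r)=E\big[1/\mu(V_0^{\mathbf r})\big],\qquad \nu(\mathbf r)=\frac1{\bar r+\bar m(\mathbf r)},\qquad \nu^\circ=\sup_{\mathbf r}\nu(\mathbf r).$$

We have $\nu^\circ\le1$, and the schedule without breaks gives $\nu^\circ\ge\mu(n)$.

Put $m_t=E[1/\mu(V_t^{\mathbf r})\mid\mathbf r]$. By averaging, for every $N$ there is a realization of $\mathbf r$ such that
$$\sum_{t=1}^N(r_t+m_t)\le N/\nu(\mathbf r).\tag{2}$$

### C. Stability

Under an elementary schedule, the queue size, server state, remaining break time and phase form a Markov chain. Start it with an empty queue, activity state $1$ and no pending break. We call the system *stable* if the chain is positive recurrent on its reachable states.

**Lemma 1.** An elementary schedule $\mathbf r$ stabilizes the system if $\lambda<\nu(\mathbf r)$, and does not if $\lambda>\nu(\mathbf r)$.

**Lemma 2.** For every schedule $\mathbf r$ and every $\varepsilon>0$, some periodic schedule that uses only values taken by $\mathbf r$ has service rate at least $\nu(\mathbf r)-\varepsilon$.

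The proofs are in Appendices A and B. Together, the lemmas identify $\nu^\circ$ as the supremum of the arrival rates that periodic schedules can stabilize.

## III. Main Results

We first define two families of schedules, each indexed by an integer $c\ge1$.

**The i.i.d. schedule $\boldsymbol\alpha^c$.** List the states $2,\dots,n$ as $\sigma_1,\dots,\sigma_{n-1}$, so that $b_{\sigma_1}\ge\dots\ge b_{\sigma_{n-1}}$. Set
$$g_j=\max\{c,\lceil1/b_{\sigma_j}\rceil\},\qquad H_i=g_1+\dots+g_i.$$
After each task, draw $\omega$ uniformly from $(0,1)$. Rest for $5H_i$ epochs, where $i$ is the largest **odd** index with $\omega\le c/g_i$. If there is no such index, take no break. This schedule has at most $\lfloor n/2\rfloor$ break lengths.

**The ruler schedule $\boldsymbol\beta^c$.** Let $L\ge2$ be an integer, and put $J=\lceil\log_2(2L^2)\rceil$. After task $t$, rest for $c2^j$ epochs, where $j\le J$ is the largest integer such that $2^j$ divides $t$. The breaks begin $c,2c,c,4c,c,2c,c,\dots$

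We say that a server has *size at most $L$* if $1/\mu(n)\le L$ and $\sum_{s=2}^n1/b_s\le L$.

**Theorem III.1 (Necessity).** For each $n\ge2$ there is a constant $C_n$ with the following property. For every integer $M\ge2$, there is a server with $n$ states and non-increasing $\mu$ such that
$$\nu(\mathbf r)\le C_n\,\nu^\circ/M$$
for every schedule $\mathbf r$ with fewer than $\lfloor n/2\rfloor$ break lengths. The same bound holds if the positive values of $\mathbf r$ lie in fewer than $\lfloor n/2\rfloor$ intervals of the form $[x,Mx]$.

**Theorem III.2 (Sufficiency).** Consider any server with $n$ states and non-increasing $\mu$. If
$$\lambda\le\frac{\nu^\circ}{25n^2}\qquad\text{and}\qquad c=\Big\lfloor\frac1{5n\lambda}\Big\rfloor,$$
then $\nu(\boldsymbol\alpha^c)>\lambda$, so $\boldsymbol\alpha^c$ stabilizes the system.

**Theorem III.3 (Unknown server).**

(a) Consider any server of size at most $L$ with non-increasing $\mu$. If $\lambda\le\nu^\circ/(6J^2)$ and $c=\lfloor1/(J\lambda)\rfloor$, then $\boldsymbol\beta^c$ stabilizes the system.

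(b) For every integer $d\ge1$ and every schedule $\mathbf r$, some server with non-increasing $\mu$ and size at most $(8d)^{24d}$ has $\nu^\circ\ge1/260$ and $\nu(\mathbf r)\le1/d$.

**Remark 1.** The theorems have the following consequences.

- One break length secures a constant fraction of $\nu^\circ$ when $n\le3$. When $n\ge4$, it need not, and neither need two consecutive lengths.
- The maximum of $\nu(\boldsymbol\alpha^c)$ over $c\le5n/\mu(n)$ lies between $\nu^\circ/(25n^2)$ and $\nu^\circ$. This is a finite search, in which each term comes from the stationary distribution of a chain with $n$ states.
- By Lemma 2, a periodic schedule with the same break lengths also meets the guarantee of Theorem III.2.
- By part (b), a schedule chosen from $\lambda$ and $L$ alone must lose a factor $\Omega(\log L/\log\log L)$ on some server of size at most $L$.

## IV. An Auxiliary Markov Chain

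An arbitrary schedule may arrange its breaks in any pattern. In this section we limit what it can achieve in terms of its mean alone.

Fix an integer $h\ge0$ and a bounded nonnegative integer random variable $U$, independent of the clocks. Let $\mathbf r'$ be the i.i.d. schedule whose breaks are distributed as $h+U$. Define
$$p_{\sigma_j}=P(\tau_{0,\sigma_1}+\dots+\tau_{0,\sigma_j}\le U),$$
assume that these numbers are positive, and put
$$\gamma=\sum_{s=2}^n\left[\min\Big\{b_s,\frac1{h+1}\Big\}+b_s\frac{1-p_s}{p_s}\right].\tag{3}$$

**Lemma 3 (Comparison).** For every schedule $\mathbf r$ and every non-decreasing $f:\mathbb S\to[0,\infty)$,
$$E f(V_0^{\mathbf r})\ge(1-\gamma\bar r)\,E f(V_0^{\mathbf r'}).$$

We construct a chain that lies above the activity state under $\mathbf r'$. We then show that the state under $\mathbf r$ reaches the same height unless one of a few clocks expires.

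### A. Definition of the Chain

Take independent copies $U_t$ of $U$ and a second independent family of clocks $\tau'_{t,s}$. Say that break $t$ *clears* $\sigma_j$ if
$$\tau'_{t,\sigma_1}+\dots+\tau'_{t,\sigma_j}\le U_t.$$
State $1$ is never cleared. Call $\sigma_i$ *slower* than $\sigma_j$ if $i>j$. A break clears $s$ with probability $p_s$, and it clears $s$ whenever it clears a state slower than $s$. A break is *full* if it clears all of $2,\dots,n$.

Let $D_t(s)$ be the largest state at most $s$ that break $t$ does not clear. With $v=v_t(s)$, define
$$\tilde F_t(s)=v+\mathbf 1\{\xi_{t,v}=\mathsf{last}\text{ and }\tau_{t,v+1}>h\}.$$
The auxiliary chain is
$$Z_{t+1}=D_t(\tilde F_t(Z_t)).$$
It restarts from state $1$ after every full break, which defines a stationary version on $\mathbb Z$.

Divide task $t$ into *steps*, taken in the states $Z_t,Z_t+1,\dots,v_t(Z_t)$. The last of these is called *final* and includes the break. Let $z_u$ be the state of step $u$. Each step reads fresh random variables, so $(z_u)$ is a Markov chain. It satisfies $z_{u+1}\le z_u+1$.

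For a final step $w$, define the future minimum
$$y_u=\min\{z_u,z_{u+1},\dots,z_w\},\qquad u\le w.$$
Let $N_s(w)$ be the number of final steps $u<w$ with $y_u=y_{u+1}=s$.

**Lemma 4.** If $w$ is the final step of task $0$, then for every $s\ge2$ and every $f\ge0$,
$$E[f(z_w)N_s(w)]\le\frac{1-p_s}{p_s}\,Ef(z_w).$$

*Proof.* A *run* is a maximal interval of steps on which $z_u\ge s$. It begins in state $s$. Let $u_0<\dots<u_K$ be its visits to $s$, and let $B_j$ count the final steps in $[u_0,u_j)$.

We first show that a run never returns to $s$ after a break that clears $s$. If the run survives that break, the chain is in an uncleared state above $s$, and this state is slower than $s$. From then on, the interval $(s,z_u]$ always contains a state slower than $s$. Indeed, work preserves such a state, and so does a break that does not clear it. A break that does clear it also clears $s$, so it either ends the run or stops at another such state.

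Thus $B_K$ is at most the number of breaks, counted from step $u_0$, that precede the first one to clear $s$. It follows that
$$EB_K\le(1-p_s)/p_s.\tag{4}$$

Give each final step $u$ the reward $\varphi_u=f(z_u)$, and give other steps zero reward. Cut the run into segments that start at $u_0,\dots,u_K$. For a final step $u$ in segment $j$, we have $N_s(u)=B_j$.

By the strong Markov property, each segment has the same conditional expected reward $\Phi$. Each also has the same conditional probability $\eta>0$ of being the last. Therefore
$$E\sum_{u\in\text{run}}\varphi_u=\frac\Phi\eta,\qquad E\sum_{u\in\text{run}}\varphi_uN_s(u)=\Phi\sum_{j\ge0}E[B_j;K\ge j]=\frac\Phi\eta\,EB_K.$$

Now sum over the runs in a cycle between consecutive full breaks. Since $N_s$ vanishes outside runs, (4) gives
$$E\sum_{u\in\text{cycle}}\varphi_uN_s(u)\le\frac{1-p_s}{p_s}\,E\sum_{u\in\text{cycle}}\varphi_u.$$
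Dividing by the mean number of tasks in a cycle yields the stationary inequality. ∎

### B. Proof of Lemma 3

We may assume that $\gamma\bar r\le1$. Let $w$ be the final step of task $0$.

**Step 1: The auxiliary chain dominates $\mathbf r'$.** Realize break $t$ of $\mathbf r'$ as $h$ epochs driven by $\tau_t$, followed by $U_t$ epochs driven by $\tau'_t$. This has the correct law because the clocks are memoryless.

We have $G_t^h(F_t(s))\le\tilde F_t(s)$. The remaining $U_t$ epochs take any state $s'$ to a state at most $D_t(s')$, because the clocks of the cleared states sum to at most $U_t$. Induction from the last full break, using F1, gives
$$V_0^{\mathbf r'}\le z_w.\tag{5}$$

**Step 2: The state under $\mathbf r$ follows the future minimum.** Drive (1) with the same marks and the clocks $\tau$, taking $\mathbf r$ independent of all other variables. Say that a final step $u<w$, belonging to task $t$, *fails* if
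$$\tau_{t,y_{u+1}}\le r_t.$$
We claim that, if no step fails, then $V_t^{\mathbf r}\ge y_u$ for every step $u\le w$, where $t$ is the task containing $u$.

The claim holds just after the last full break before task $0$, where $y_u=1$. For the induction, note that $y_{u+1}$ equals $y_u$ or $y_u+1$. In the second case, $z_u=y_u$ and $z_{u+1}=y_u+1$.

- Suppose that $u$ is not final. If $y$ does not rise, there is nothing to prove. If it rises, then $\xi_{t,y_u}=\mathsf{go}$, so $V_t^{\mathbf r}\ne y_u$. Hence $V_t^{\mathbf r}\ge y_{u+1}$.
- Suppose that $u$ is final. If $y$ rises, then $\xi_{t,y_u}=\mathsf{last}$. Whether or not it rises, we obtain $F_t(S_t)\ge y_{u+1}$. Since $u$ does not fail, F2 gives $V_{t+1}^{\mathbf r}\ge S_{t+1}\ge y_{u+1}$.

In particular, $V_0^{\mathbf r}\ge z_w$ when no step fails.

**Step 3: The probability of failure.** Let $\mathcal G$ be generated by the marks, the variables $U_t$ and $\tau'_{t,s}$, and the indicators $\mathbf 1\{\tau_{t,v+1}>h\}$ that the auxiliary chain consults. The chain selects which clock to consult from earlier information. Hence, given $\mathcal G$, an unconsulted clock keeps its law, and a consulted clock is conditioned only on its indicator. The schedule is independent of $\mathcal G$ and of the clocks.

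Consider a final step $u<w$ of task $t$, with $s=y_{u+1}\ge2$.

If $y_u=s$, then $s\le z_u$, so $\tau_{t,s}$ was not consulted. The conditional probability of failure is at most $b_s\bar r$.

If $y_u=s-1$, then $\tau_{t,s}$ is known to exceed $h$. The conditional probability of failure is at most
$$E\min\{b_sr_t,\mathbf 1\{r_t>h\}\}\le\bar r\min\{b_s,1/(h+1)\}.$$
This case occurs at most once for each $s$.

A union bound now gives
$$P(V_0^{\mathbf r}<z_w\mid\mathcal G)\le\bar r\sum_{s=2}^n\Big[\min\Big\{b_s,\frac1{h+1}\Big\}+b_sN_s(w)\Big].$$
Multiply by $f(z_w)$, take expectations and apply Lemma 4. We obtain
$$Ef(V_0^{\mathbf r})\ge E[f(z_w);V_0^{\mathbf r}\ge z_w]\ge(1-\gamma\bar r)\,Ef(z_w).$$
Together with (5), this proves the lemma. ∎

**Corollary 1.** If $\gamma<\nu^\circ$, then $\bar m(\mathbf r')\le1/\nu^\circ$.

*Proof.* If $\nu(\mathbf r)\ge\gamma$, then $1-\gamma\bar r\ge\nu(\mathbf r)\bar m(\mathbf r)$. Lemma 3 with $f=1/\mu$ gives $\bar m(\mathbf r')\le1/\nu(\mathbf r)$. Let $\nu(\mathbf r)$ tend to $\nu^\circ$. ∎

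## V. Proofs of the Main Results

Both lower bounds use one family of servers.

**Definition 3 (Trap server).** Let $k=\lfloor n/2\rfloor$, and take integers $\ell_1,\dots,\ell_k\ge3$ and $\kappa\ge2$. For $1\le i\le k$, set
$$a_{2i-1}=\frac1{\ell_i-1},\qquad a_{2i}=\frac12,\qquad b_{2i}=b_{2i+1}=\frac1{\ell_i},$$
omitting transitions that involve a state beyond $n$. Set $\mu(s)=1/2$ for $s<2k$ and $\mu(s)=1/\kappa$ for $s\ge2k$.

Trap $i$ consists of the states $s$ with $\lfloor s/2\rfloor=i$. At state $2i-1$, the marks $\mathsf{go}$ and $\mathsf{last}$ each have probability $1/\ell_i$. At an even state below $2k$, each mark has probability $1/3$.

### A. Proof of Theorem III.1

Use the trap server with
$$\Lambda=M^{k(k+1)},\qquad\kappa=\Lambda,\qquad\ell_i=\Lambda^{3(k-i)+1}.$$
Step 1 shows that $1/\nu^\circ=O(M^k)$. Step 2 shows that $1/\nu(\mathbf r)=\Omega(M^{k+1})$ for every schedule covered by the theorem. The constants depend only on $n$, so the theorem follows.

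**Step 1.** After each task, draw $\omega$ uniformly from $(0,1)$. Rest for $2n\ell_i$ epochs, where $i$ is the smallest index with $\omega\le M^k/\ell_i$, and take no break if there is none. The mean break is at most $2nkM^k$.

Call break $t$ an *$i$-reset* if $\tau_{t,2i}+\dots+\tau_{t,n}\le r_t$. This sum has mean at most $n\ell_i$. By Markov's inequality, an $i$-reset has probability at least $M^k/(2\ell_i)$.

Let break $-A_i$ be the last $i$-reset before task $0$. Then $A_i$ is geometric, so
$$EA_i^k\le k!\,(2\ell_i/M^k)^k.$$
If $V_0\ge2k$, then for each $i$ one of the $A_i$ tasks up to task $0$ has a mark other than $\mathsf{stop}$ at $2i-1$. The marks are independent of the resets. Hölder's inequality therefore gives
$$P(V_0\ge2k)\le E\prod_{i=1}^k\frac{2A_i}{\ell_i}\le k!\,4^kM^{-k^2}.$$
The mean service time is at most $2+\Lambda P(V_0\ge2k)$. Hence
$$1/\nu^\circ\le(2nk+2+k!\,4^k)M^k.$$

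**Step 2.** Suppose that the positive values of $\mathbf r$ lie in at most $k-1$ intervals $[x,Mx]$. Each such interval meets at most one of the bands $[\ell_i/\Lambda,\ell_i\Lambda)$. Thus some band, with index $i^*$, contains no value of $\mathbf r$.

Put $R=M^{k+1}$, so that $\Lambda=R^k$. We may assume that $\bar r\le R/(16k)$, since otherwise the desired bound already holds. Define
$$N_{i^*}=\ell_{i^*},\qquad N_i=\ell_i/R\quad(i\ne i^*).$$
The windows $W_i=\{-2N_i,\dots,-N_i-1\}$ are disjoint and occur in the order $W_1,\dots,W_k$.

Let $\mathcal E_i$ be the event that some task in $W_i$ has the mark $\mathsf{go}$ at every state in
$$\{2i-2,2i-1,2i\}\cap\{1,\dots,2k-1\}.$$
These events are independent, and
$$P(\mathcal E_i)\ge1-\Big(1-\frac1{9\ell_i}\Big)^{N_i}\ge\frac{N_i}{10\ell_i}.$$

For $i<k$, say that trap $i$ *leaks* if there are $-2N_i\le t\le t'<0$ such that
$$\tau_{t,2i+1}\le r_t,\qquad\tau_{t',2i}\le r_{t'},\qquad\xi_{t'',2i}\ne\mathsf{go}\ \text{ for all }t<t''\le t'.$$
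Say that trap $k$ leaks if $\tau_{t,2k}\le r_t$ for some $-2N_k\le t<0$.

We claim that $S_0\ge2k$ if every $\mathcal E_i$ occurs and no trap leaks. Suppose that $i<k$ and that a task in $W_i$ ends in a state at least $2i+1$. If the state later falls below $2i$ before task $0$, let $t'$ be the first break at which it does. Let $t\le t'$ be the last task to end in a state at least $2i+1$. Then $(t,t')$ is a leak. So the state stays at least $2i$, and the task supplied by $\mathcal E_{i+1}$ carries it to at least $\min\{2i+3,2k\}$. The event $\mathcal E_1$ starts this induction, and F2 keeps the state in trap $k$ at its end. This proves the claim.

By F2, trap $i\ne i^*$ leaks with probability at most $2N_i\bar r/\ell_i=2\bar r/R$.

Now let $i=i^*$. The probability that one of the last $2N_i$ breaks has length at least $\ell_i\Lambda$ is at most $2\bar r/\Lambda$. Otherwise all of them are shorter than $\ell_i/\Lambda$. If $i=k$, they are then zero and there is no leak. If $i<k$, a union bound over $(t,t')$ bounds the probability of a leak with such breaks by
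$$\frac{2N_i\bar r}{\ell_i}\sum_{j\ge0}\Big(\frac23\Big)^j\frac1\Lambda=\frac{6\bar r}\Lambda.$$
Thus the probability of any leak is at most $8k\bar r/R\le1/2$.

Condition on the clocks and on $\mathbf r$. The events $\mathcal E_i$ and the absence of leaks are increasing in the independent indicators of $\mathsf{go}$ marks. By Harris's inequality [13], increasing events of independent Bernoulli variables are positively correlated. The $\mathcal E_i$ do not depend on the conditioning, so
$$P(S_0\ge2k)\ge\frac12\prod_{i=1}^k\frac{N_i}{10\ell_i}.\tag{6}$$
The right-hand side equals $10^{-k}R^{1-k}/2$. Multiplying by $\kappa=R^k$ gives $\bar m(\mathbf r)\ge10^{-k}R/2$. ∎

**Remark 2.** The benchmark $\nu^\circ$ in Theorem III.2 cannot be replaced by the capacity $\bar\nu^*$ of [1]. For any schedule on the server above, repeat Step 2 with $R=M^k$ and with $N_i=\ell_i/R$ for all $i$. Then (6) gives $\nu^\circ=O(M^{-k})$. In contrast, the threshold policy that starts tasks only in state $1$ has mean service time at most $3$ and mean rest at most $2(n-1)$. Hence $\bar\nu^*\ge1/(2n+1)$.

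### B. Proof of Theorem III.2

**Step 1: The mean break.** A break of $\boldsymbol\alpha^c$ has length at most $5\sum_jg_j\mathbf 1\{\omega\le c/g_j\}$. Its mean is therefore at most $5(n-1)c$.

**Step 2: The bound $\gamma\le5(n-1)/c$.** Write the break as $h+U$, where $h=c$ if $g_1=c$ and $h=0$ otherwise. Then $U\ge0$. For odd $i$, we have $U\ge4H_i$ whenever $\omega\le c/g_i$.

Fix $j$, and let $i$ be the odd member of $\{j-1,j\}$. Write $b=b_{\sigma_j}$ and $p=p_{\sigma_j}$.

*Case 1: $g_j=c$.* Here $h=c$, $bc\ge1$, and $U\ge4ic\ge2jc$ surely. The first $j$ clocks have total mean at most $j/b$. Markov's inequality gives
$$1-p\le\frac1{2bc}\le\frac12.$$
The term of $\sigma_j$ in (3) is thus at most $2/c$.

*Case 2: $g_j>c$.* Here $g_ib\le g_jb\le2$. With probability at least $1/2$, the first $j-1$ clocks sum to at most $2H_i$. Independently,
$$P(\tau_{0,\sigma_j}\le2H_i)\ge1-e^{-2g_ib}\ge\frac{2g_ib}{1+2g_ib}\ge\frac{2g_ib}5.$$
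Consequently,
$$p\ge\frac c{g_i}\cdot\frac12\cdot\frac{2g_ib}5=\frac{cb}5.$$
The term of $\sigma_j$ in (3) is at most $b/p\le5/c$.

Case 2 explains why one length serves two states. A break designed for $\sigma_i$ may rarely clear $\sigma_{i+1}$, but it is taken proportionally more often than a break designed for $\sigma_{i+1}$ would be.

**Step 3: Stability.** Since $\lambda\le\nu^\circ/(25n^2)$ and $\nu^\circ\le1$, we have
$$c\ge\lfloor5n/\nu^\circ\rfloor>5(n-1)/\nu^\circ.$$
Hence $\gamma<\nu^\circ$. Step 1 and Corollary 1 give
$$\frac1{\nu(\boldsymbol\alpha^c)}\le5(n-1)c+\frac1{\nu^\circ}\le\frac1\lambda\Big(\frac{n-1}n+\frac1{25n^2}\Big)<\frac1\lambda.$$
Lemma 1 completes the proof. ∎

### C. Proof of Theorem III.3(a)

Choose a schedule $\mathbf r$ with $T:=1/\nu(\mathbf r)\le5/(4\nu^\circ)$. The hypothesis gives $c\ge5J/\nu^\circ\ge4JT$. We shall find $2^J$ quickly served tasks of $\mathbf r$ that are separated by less rest than the ruler schedule provides.

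**Step 1: Selecting the tasks.** Let $N=2^{J+3}$, and fix a realization that satisfies (2). Keep the tasks $t\in\{1,\dots,N\}$ with $m_t\le2T$. There are at least $N/2$ of them. Place task $t$ at
$$x_t=r_1+\dots+r_{t-1}\in[0,NT].$$
A *cell of level $j$* is an interval $[qc2^j,(q+1)c2^j)$ with $q$ an integer.

For $j=0,\dots,J-1$ in turn, we make the number of kept tasks in each level-$j$ cell a multiple of $2^{j+1}$. This number is already a multiple of $2^j$. If it is an odd multiple, discard the last $2^j$ kept tasks of the cell. Each subcell of level $j'<j$ loses a multiple of $2^{j'+1}$ tasks, so the earlier conditions persist.

The number of discarded tasks is at most
$$\sum_{j<J}\Big(\frac{NT}{c2^j}+1\Big)2^j\le\frac N4+2^J.$$
At least $2^J$ tasks remain. Denote them by $t_1<t_2<\cdots$.

Let $1\le i<2^J$, and let $2^j$ be the largest power of two that divides $i$. Then $t_i$ and $t_{i+1}$ lie in the same level-$j$ cell, since otherwise $2^{j+1}$ would divide $i$. Therefore
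$$x_{t_{i+1}}-x_{t_i}<c2^j.\tag{7}$$

**Step 2: Comparing the schedules.** By F1, deleting tasks or adding rest lowers all later states in the stochastic order. Suppose that a period of $\boldsymbol\beta^c$ starts in state $1$. By (7), its $i$th task starts stochastically below task $t_i$ of the chosen realization. By F3, its mean service time is at most $2T$.

The last break of each period lasts at least $2L^2$ epochs. Any $2L$ rest epochs lead to state $1$ with probability at least $1/2$. A period therefore starts outside state $1$ with probability at most $2^{-L}\le1/L$. Since $1/\mu\le L$, we obtain
$$\bar m(\boldsymbol\beta^c)\le2T+1\le3T.$$
The mean break is $c(J/2+1)$, and $J\ge3$. Thus
$$\frac1{\nu(\boldsymbol\beta^c)}\le\frac5{6\lambda}+\frac{15}{4\nu^\circ}<\frac1\lambda.$$
Lemma 1 applies. ∎

### D. Proof of Theorem III.3(b)

Let $\Lambda=64d^2$. Consider the $6d$ trap servers with $n=2d+1$, $\kappa=2^d$ and $\ell_1=\dots=\ell_d=\ell$, where
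$$\ell\in\{\Lambda,\Lambda^3,\dots,\Lambda^{12d-1}\}.$$
Each has size at most $\Lambda^{12d}=(8d)^{24d}$.

**Step 1: Each server has $\nu^\circ\ge1/260$.** Rest for $8d\ell$ epochs after every $N=d\ell/32$ tasks. The mean break is $256$. By the Chernoff bound, such a rest fails to reach state $1$ with probability at most $e^{-9d/4}\le2^{-d}$.

To climb from state $1$ to state $2d$ within $N$ tasks, the server needs marks other than $\mathsf{stop}$ at $1,3,\dots,2d-1$, at non-decreasing task indices. This has probability at most
$$\binom{N+d-1}d\Big(\frac2\ell\Big)^d\le\Big(\frac e8\Big)^d\le2^{-d}.$$
The mean service time is therefore at most $4$.

**Step 2: One server has $\nu(\mathbf r)\le1/d$.** We may assume that $\bar r\le d$. The $6d$ bands $[\ell/\Lambda,\ell\Lambda)$ are disjoint, so we can choose $\ell$ with
$$E[r_0;\ \ell/\Lambda\le r_0<\ell\Lambda]\le1/6.$$
By stationarity, the expected increase of the index $\lfloor s/2\rfloor$ during a task equals its expected decrease during a break.

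A task started below $2d$ raises the index with probability between $2/(3\ell)$ and $2/\ell$. Let $\pi$ be the probability that a task ends in an even state. A task starts in an even state with probability at most $\pi+\bar r/\ell$, and then stays there with probability at most $1/3$. Hence
$$\pi\le\frac2\ell+\frac13\Big(\pi+\frac{\bar r}\ell\Big),\qquad\text{so}\qquad\pi\le\frac{4d}\ell.$$

The number of downward moves in a break of length $r$ is dominated by a binomial variable $B$ with parameters $r$ and $1/\ell$. We split the expected decrease of the index into three parts.

- Breaks in the chosen band contribute at most $1/(6\ell)$.
- Longer breaks have probability at most $d/(\ell\Lambda)$, so they contribute at most $d^2/(\ell\Lambda)$.
- In a shorter break, the first move lowers the index only if the task ended in an even state. Also, $E(B-1)^+\le(r/\ell)^2\le r/(\ell\Lambda)$. These breaks contribute at most $\pi/\Lambda+d/(\ell\Lambda)$.

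It follows that
$$\frac23P(S_0<2d)\le\frac16+\frac{d^2+5d}\Lambda<\frac13.$$
Thus $P(S_0\ge2d)\ge1/2$, and $\bar m(\mathbf r)\ge2^{d-1}\ge d$. ∎

## VI. Conclusion

We studied the server of Lin, La and Martins when its breaks must be fixed in advance and its instantaneous service rate is non-increasing. One threshold is enough when the activity state is visible. With planned breaks, coming within a factor of the best schedule that depends only on $n$ takes exactly $\lfloor n/2\rfloor$ break lengths in the worst case, and they can be drawn independently.

We have not determined whether the factor $25n^2$ can be replaced by an absolute constant for a better-tuned schedule. The gap between the two bounds of Theorem III.3 is also open. Non-monotone service rates, and schedulers that infer the activity state from service times, lie outside our results.

## Appendix A: Proof of Lemma 1

From any reachable state, the following has positive probability. Arrivals stop at a moment when serving the remaining tasks restores the initial phase. These tasks are served, and the server then rests until its break has ended and its state is $1$. The chain is therefore irreducible on its reachable states, which include arbitrarily long queues.

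If tasks are always present, the components other than the queue form a finite chain. It has one recurrent class, because at any given phase a task with all marks below $n$ equal to $\mathsf{go}$ leads to a common state. By the renewal-reward theorem, the expected number of completions in $K$ epochs is $K\nu(\mathbf r)+o(K)$, uniformly in the initial state.

Whenever the queue holds more than $K$ tasks, its expected change over the next $K$ epochs is thus $K(\lambda-\nu(\mathbf r))+o(K)$.

If $\lambda<\nu(\mathbf r)$, this is at most $-1$ for a large fixed $K$. An irreducible chain is positive recurrent if a nonnegative function with bounded increments has $K$-step drift at most $-1$ outside a finite set. This is Foster's criterion [14], and we apply it to the queue size.

If $\lambda>\nu(\mathbf r)$, the drift is at least $1$ for a large fixed $K$. By Azuma's inequality, a sufficiently long queue then stays above $K$ forever with positive probability. Hence the chain is transient. ∎

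## Appendix B: Proof of Lemma 2

Take a realization that satisfies (2), and repeat $r_1,\dots,r_N$ periodically. Couple one period with the original $N$ tasks, using the same marks and clocks.

The two trajectories may start in different states. They merge no later than the first task whose marks below $n$ are all $\mathsf{go}$. Each task has this property with a fixed probability $\delta>0$, so the expected total service times differ by at most $1/(\delta\mu(n))$.

The periodic schedule therefore takes, on average, at most
$$\frac1{\nu(\mathbf r)}+\frac1{N\delta\mu(n)}$$
epochs per task. Let $N$ tend to infinity. ∎
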